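# Nonmeasurable geodesic hemicontinuous functions and equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we ask how regular a geodesic hemicontinuous function on a finite dimensional Hadamard manifold must be. On surfaces and on symmetric spaces it is of Baire class one, as in Euclidean space. In contrast, for a generic Hadamard metric in any dimension at least three, there is a nonmeasurable and nowhere continuous function which is a polynomial along every geodesic. For real analytic metrics in dimension three, all geodesic hemicontinuous functions are of Baire class one if and only if the surfaces doubly ruled by geodesics have dense union. We also consider coercive equilibrium problems whose bifunction is geodesic hemicontinuous in the first argument, geodesic convex in the second, and monotone on a dense subset. In every dimension at least two, all these problems are solvable exactly when all geodesic hemicontinuous functions are of Baire class one.

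2020 *Mathematics Subject Classification.* 49J40, 53C22, 26B05, 26A21.

*Key words and phrases.* Geodesic hemicontinuity, Equilibrium problems, Baire class one, Generic metrics, Doubly ruled surfaces, Hadamard manifolds.

## 1. INTRODUCTION

Hemicontinuity, that is, continuity along lines, is a standard assumption for monotone variational inequalities and equilibrium problems. In $\mathbb R^n$ it is not far from continuity. A hemicontinuous function is Borel measurable by a theorem of Lebesgue [12]. Zajíček [19] and Banakh and Maslyuchenko [4] proved that it is even of Baire class one, that is, a pointwise limit of a sequence of continuous functions. In particular, it is continuous at every point of a dense $G_\delta$ set.

On manifolds, lines are replaced by geodesics. Geodesic hemicontinuity was considered by Németh [17] for vector fields and by Ansari et al. [2] for functions. Colao et al. [6] solved equilibrium problems on Hadamard manifolds for bifunctions which are upper semicontinuous in the first argument. Al-Homidan et al. [1] showed that, for pseudomonotone bifunctions which are geodesic convex and lower semicontinuous in the second argument, geodesic hemicontinuity can take the place of this assumption. They also used it in their convergence theorem for a two-step proximal point algorithm. It is natural to ask how much weaker than continuity this assumption is. To the best of our knowledge, this question has not been studied on curved manifolds.

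The Euclidean proof of measurability is an induction over affine subspaces. Murphy and Wilhelm [16] and Lytchak and Petrunin [15] showed that a generic Riemannian manifold has no totally geodesic submanifolds of intermediate dimension, so this induction is not available. Their results do not decide the question, because a surface can carry two families of geodesics without being totally geodesic, as the hyperbolic paraboloid does.

In this paper, we show that the answer depends on the metric. The theorem of [4, 19] extends to all Hadamard surfaces and all symmetric Hadamard manifolds (Theorem 3.1). In every dimension $n\ge3$, it fails for a dense $G_\delta$ set of Hadamard metrics, which includes real analytic metrics with curvature arbitrarily close to $-1$. For these metrics, a function can be a polynomial along every geodesic and still take every real value on every compact set of positive volume (Theorems 4.1 and 4.2). For real analytic metrics in dimension three, we find the exact geometric condition which separates the two cases (Theorem 5.1). Finally, the same distinction decides whether monotonicity on a dense subset suffices for the existence of equilibrium points (Theorem 6.1).

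Section 2 fixes the notation and formulates the problems. Section 3 contains the regularity results. Generic metrics are treated in Section 4 and real analytic metrics in Section 5. The last section is devoted to equilibrium problems.

## 2. PRELIMINARIES

**2.1. Elements from manifolds.** We refer to [18] for Riemannian geometry and to [10] for descriptive set theory. We use the axiom of choice, but not the continuum hypothesis.

Throughout, $(M,g)$ is a Hadamard manifold of dimension $n\ge2$ with a $C^\infty$ metric and distance $d$. Measurability refers to the completed volume measure. The map $(x,v)\mapsto(x,\exp_xv)$ is a diffeomorphism from $TM$ onto $M\times M$, and $\operatorname{Hess}d^2(o,\cdot)\ge2g$ for every $o\in M$. Every real-valued geodesic convex function on $M$ is continuous (see [5]).

A *line* is the image of a nonconstant geodesic $\mathbb R\to M$. Two distinct points lie on exactly one line, and a line meets a sphere in at most two points. The lines form a second countable manifold of dimension $2n-2$. The squared distance to a line is smooth and geodesic convex. If $g$ is real analytic, then so are this function, the exponential map and its inverse.

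**Definition 2.1.**

(a) A *doubly ruled surface* is the image of a smooth embedding $(0,1)^2\to M$ each of whose coordinate curves lies in a line.

(b) A *grid* is a family of 81 distinct points $p_{ij}$, $1\le i,j\le9$, such that each row and each column lies in a line, and these 18 lines are distinct.

**2.2. Formulation of the problems.**

**Definition 2.2.** [1, 2] A real-valued function on a geodesic convex set $K\subseteq M$ is *geodesic hemicontinuous* if it is continuous on every geodesic segment in $K$.

A vector field is geodesic hemicontinuous in the sense of [17] if and only if its components in a smooth global frame are. Hence it suffices to study functions.

**Definition 2.3.** We call $M$ *tame* if every geodesic hemicontinuous function $h:M\to\mathbb R$ is of Baire class one.

Our first problem is to decide which manifolds are tame. The second concerns the equilibrium problem (in short, EP) for a bifunction $f:M\times M\to\mathbb R$:

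$$\text{find }\bar x\in M\text{ such that }f(\bar x,y)\ge0\text{ for all }y\in M.\tag{2.1}$$

The bifunction $f$ is *monotone* on a set $D$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in D$. It is *quasimonotone* on $D$ if $\min\{f(x,y),f(y,x)\}\le0$ for all $x,y\in D$. It is *properly quasimonotone* on a geodesic convex set $K$ if $\min_if(x_i,y)\le0$ whenever $y$ belongs to the convex hull of points $x_1,\dots,x_m\in K$. We need the compact case of [1, Theorem 3.5].

**Lemma 2.1.** [1] *Let $K\subseteq M$ be nonempty, compact and geodesic convex. If $f$ is properly quasimonotone on $K$ and lower semicontinuous in the second argument, then there is $\bar x\in K$ with $f(y,\bar x)\le0$ for all $y\in K$.*

## 3. REGULARITY RESULTS

We first show that a geodesic hemicontinuous function is either of Baire class one or nonmeasurable. For linear spaces, the implication (c)$\Rightarrow$(a) below is due to [4, 19]. The averaging argument is taken from [4].

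**Lemma 3.1.** *For a geodesic hemicontinuous function $h:M\to\mathbb R$, the following are equivalent:*

(a) *$h$ is of Baire class one;*

(b) *$h$ is measurable;*

(c) *$h$ has the Baire property.*

*If these conditions hold and $h\le0$ on a dense set, then $h\le0$ on $M$.*

*Proof.* Clearly (a) implies (c). For a dense $G_\delta$ set $G\subseteq M$, consider the Borel set

$$\Omega_G=\{(x,v)\in TM:\ \exp_x(v/k)\in G\text{ for all }k\in\mathbb N\}.$$

By Baire's theorem in $T_xM$, it projects onto $M$. Moreover,

$$h(x)=\lim_{k\to\infty}h(\exp_x(v/k)),\quad\text{for all }(x,v)\in TM.\tag{3.1}$$

Assume (c), and choose $G$ so that $h|_G$ is continuous. By (3.1), the function $(x,v)\mapsto h(x)$ is Borel on $\Omega_G$. Hence each set $\{h>c\}$ is a projection of a Borel set, and so it is measurable. This proves (b).

Assume (b). Let $h_k(x)$ be the mean of $\arctan h(\exp_x(v/k))$ over the unit ball of $T_xM$. This is the integral of the bounded function $\arctan h$ against a continuous kernel over the ball $\mathbb B(x,1/k)$, so $h_k$ is continuous. By (3.1) and dominated convergence, $\tan h_k\to h$ pointwise. This proves (a).

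For the last assertion, let $G$ be the set of continuity points of $h$, which is a dense $G_\delta$ set by (a). Then $h\le0$ on $G$, and we apply (3.1) with $(x,v)\in\Omega_G$. $\square$

The next lemma is Lebesgue's argument [12].

**Lemma 3.2.** *Let a submanifold $N\subseteq M$ carry a smooth foliation by arcs of lines and a transversal smooth foliation of codimension one. If a geodesic hemicontinuous function $h$ is Borel on each leaf of the second foliation, then it is Borel on $N$.*

*Proof.* There are local coordinates $(b,t)$ on $N$ in which the two foliations are $b=\text{const}$ and $t=\text{const}$. Then $h(b,t)=\lim_kh(b,\lfloor kt\rfloor/k)$ is locally a limit of Borel functions. $\square$

In particular, $h$ is Borel on every doubly ruled surface.

**Theorem 3.1.** *The Hadamard manifold $M$ is tame in each of the following cases:*

(a) *$n=2$;*

(b) *$M$ is a symmetric space;*

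(c) *$n=3$ and the union of the doubly ruled surfaces is dense in $M$.*

*Proof.* Let $h$ be geodesic hemicontinuous. By Lemma 3.1, it suffices to show that $h$ has the Baire property.

(a) Given $x$, choose $p,q$ so that $x,p,q$ are not collinear. Near $x$, apply Lemma 3.2 to the lines through $p$ and the lines through $q$.

(b) We use the Iwasawa decomposition [9]. Write $M=\mathbb R^m\times G/K$, where $G/K$ is of noncompact type with Cartan involution $\theta$. Identify $M$ with the simply transitive group of isometries $S=\mathbb R^m\times AN$.

Choose a basis $X_1,\dots,X_n$ of the Lie algebra of $S$ which starts with a basis of $\mathbb R^m\oplus\mathfrak a$ and continues with root vectors in order of nonincreasing height. Then $X_1,\dots,X_k$ span a subalgebra for each $k$. Let $S_k$ be the corresponding connected subgroup, and let $S_0=\{e\}$.

The geodesic $c_k$ with $c_k(0)=e$ and $\dot c_k(0)=X_k$ lies in $S_k$. Indeed, if $X_k\in\mathbb R^m\oplus\mathfrak a$, then $c_k$ is a one-parameter subgroup. If $X_k$ is a root vector, then $X_k$, $\theta X_k$ and $H=[X_k,\theta X_k]\in\mathfrak a$ span a $\theta$-invariant copy of $\mathfrak{sl}_2(\mathbb R)$. The corresponding orbit through $e$ is a totally geodesic hyperbolic plane. It coincides with the subgroup of $S_k$ generated by $H$ and $X_k$.

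We prove by induction that every geodesic hemicontinuous function is Borel on $S_k$. Since left translations are isometries, the induction hypothesis makes $h$ Borel on every left coset of $S_{k-1}$. The geodesic arcs $t\mapsto s\,c_k(t)$, with $s\in S_{k-1}$, foliate a neighbourhood of $e$ in $S_k$. Near $e$ they are transversal to these cosets. By Lemma 3.2, $h$ is Borel on $S_k$ near $e$, and by translation on all of $S_k$. The case $k=n$ proves (b).

(c) It suffices to show that every nonempty open set $W$ has a nonempty open subset on which $h$ has the Baire property. After shrinking $W$, we find three points such that the lines through them give three foliations of $W$ with everywhere independent directions. At each of its points in $W$, a surface is transversal to at least one of these foliations. Hence one foliation has a flow box $B\times(0,1)\subseteq W$ in which a dense set of points lies on doubly ruled surfaces transversal to it.

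Fix integers $1\le j\le k$ and put $I_{kj}=((j-1)/k,j/k)$. Every nonempty open subset of $B$ contains a disc over which a piece of a doubly ruled surface is the graph of a continuous function with values in $I_{kj}$. A maximal disjoint family of such discs gives a dense open set $B_{kj}\subseteq B$ and a continuous function $\tau_{kj}:B_{kj}\to I_{kj}$ such that $b\mapsto h(b,\tau_{kj}(b))$ is Borel. On the comeager Borel set $(\bigcap B_{kj})\times(0,1)$, we have

$$h(b,t)=\lim_{k\to\infty}h\big(b,\tau_{k,\lceil kt\rceil}(b)\big).$$

Thus $h$ has the Baire property on the flow box. $\square$

**Remark 3.1.** Part (b) contains the Euclidean theorem of [4, 19]. It also covers the hyperbolic spaces and the manifold of positive definite matrices with the affine invariant metric.

## 4. NONMEASURABLE FUNCTIONS FOR GENERIC METRICS

We shall construct functions on one line at a time. This requires that lines meet only rarely, so we first remove all grids by a conformal perturbation. The method is the usual parametric transversality argument.

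**Lemma 4.1.** *Let $n\ge3$. Let $w_1,w_2,\dots$ be smooth functions on $M$ which form a bounded sequence in $C^r$ on each compact set, for each $r$, and whose span is dense in $C^1_{\rm loc}(M)$. For $a\in\ell^1$, put $u_a=\sum a_kw_k$ and $g_a=e^{2u_a}g$. If $g_a$ is a Hadamard metric whenever $\|a\|<\delta$, then there are arbitrarily small $a$ such that $g_a$ has no grid.*

*Proof.* Identify $M$ with $\mathbb R^n$. Let $Z$ be the set of pairs $(a,\mathbf p)$ such that $\|a\|<\delta$ and $\mathbf p\in M^{81}$ is a grid for $g_a$. Fix $(a^0,\mathbf p^0)\in Z$. Normal spaces, gradients and curvature below refer to $g_{a^0}$.

Let $e_a(y,x)\in\mathbb R^n$ be the $g_a$-unit initial vector of the $g_a$-geodesic from $y$ to $x\ne y$. Since there are no conjugate points, it is smooth in $(a,y,x)$.

Each of the 18 lines of $\mathbf p^0$ carries seven triples of consecutive grid points. For each triple, let $\pi$ be the orthogonal projection onto the normal space of the line at the middle point. Denoting the corresponding entries of a nearby $\mathbf p$ by $x,y,z$, put

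$$F_{xyz}(a,\mathbf p)=\pi\big(e_a(y,x)+e_a(y,z)\big).$$

Together these form a smooth map $F$ with values in $\mathbb R^m$, where $m=126(n-1)$. It vanishes on $Z$ near $(a^0,\mathbf p^0)$.

We claim that $D_aF(a^0,\mathbf p^0)$ is surjective. For a smooth function $w$, let $\Lambda w$ be the derivative of $F$ along the metrics $e^{2sw}g_{a^0}$ at $s=0$, with the points fixed. Let $\gamma:[0,l]\to M$ be the unit speed segment between consecutive grid points $y$ and $z$. The perturbed geodesic equation is

$$\nabla_{\dot\gamma}\dot\gamma=s\big(\|\dot\gamma\|^2\nabla w-2\,dw(\dot\gamma)\dot\gamma\big).$$

Hence the normal part $Y$ of the variation field is the unique solution of

$$Y''+R(Y,\dot\gamma)\dot\gamma=(\nabla w)^\perp,\qquad Y(0)=Y(l)=0.\tag{4.1}$$

The normal parts of the variations of $e(y,z)$ and $e(z,y)$ are $Y'(0)$ and $-Y'(l)$. In particular, $\Lambda$ is continuous for the $C^1_{\rm loc}$ topology.

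Now fix a triple $x,y,z$ and a normal vector $v$ at $y$. Let $J$ be the Jacobi field along $\gamma$ with $J(0)=0$ and $J'(0)=v$. Choose a nondegenerate compact interval $I\subset(0,l)$ such that $\gamma(I)$ misses the other 17 lines. Let $\chi$ be smooth, equal to $1$ before $I$ and to $0$ after $I$. For $Y=\chi J$, the field $V=Y''+R(Y,\dot\gamma)\dot\gamma$ is normal and supported in $I$. For normal vectors $\nu$, define

$$w(\exp_{\gamma(t)}\nu)=\eta(\|\nu\|)\langle V(t),\nu\rangle,$$

where $\eta$ is a cutoff function equal to $1$ near $0$, and put $w=0$ elsewhere. If the support of $\eta$ is small, then $w$ vanishes near all other segments of the grid. By (4.1), the component $F_{xyz}$ of $\Lambda w$ is $v$ and all other components are zero. Thus $\Lambda$ is surjective. By density, so is its restriction to the span of the $w_k$. This proves the claim.

We can therefore split $a=(a',a'')$, with $a'\in\mathbb R^m$, so that the equation $F=0$ is locally equivalent to $a'=\varphi(a'',\mathbf p)$ for a smooth map $\varphi$. Let $a''$ range over a small closed ball and $\mathbf p$ over a compact neighbourhood of $\mathbf p^0$. The resulting points $(\varphi(a'',\mathbf p),a'')$ form a closed set. Since

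$$81n<126(n-1)\quad\text{for }n\ge3,$$

each section $a''=\text{const}$ of this set is null in $\mathbb R^m$. Hence the set is nowhere dense.

Countably many such neighbourhoods cover the separable metric space $Z$. So the projection of $Z$ to $\ell^1$ is meager, and Baire's theorem completes the proof. $\square$

Let $\mathcal H_n$ be the space of Hadamard metrics on $\mathbb R^n$, with the topology of $C^\infty$ convergence on compact sets.

**Theorem 4.1.** *For $n\ge3$, the metrics without grids form a dense $G_\delta$ subset of $\mathcal H_n$. For every $\varepsilon\in(0,1)$, this subset contains a real analytic metric whose sectional curvatures lie in $[-1-\varepsilon,-1+\varepsilon]$.*

*Proof.* The distance depends continuously on the metric in $\mathcal H_n$ and on the two points. Three points are collinear exactly when one of their triangle inequalities is an equality, so collinearity is a closed condition. Hence the set of pairs (metric, grid) is the intersection of a closed set and an open set, and is therefore $F_\sigma$. Its projection along the $\sigma$-compact factor $(\mathbb R^n)^{81}$ is again $F_\sigma$. Thus the metrics without grids form a $G_\delta$ set.

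For $g$-orthonormal vectors $X,Y$, the sectional curvatures $\kappa$ of $g$ and $\tilde\kappa$ of $e^{2u}g$ satisfy

$$e^{2u}\tilde\kappa=\kappa-\operatorname{Hess}u(X,X)-\operatorname{Hess}u(Y,Y)+du(X)^2+du(Y)^2-\|\nabla u\|^2.\tag{4.2}$$

So $e^{2u}g\in\mathcal H_n$ whenever $g\in\mathcal H_n$ and $u$ is smooth, geodesic convex and bounded below.

Given $g\in\mathcal H_n$, choose compactly supported smooth functions $w_k$ with dense span in $C^1_{\rm loc}$. Scale them so that $w_k$, its partial derivatives up to order $k$, and $\|\operatorname{Hess}w_k\|$ are bounded by $1$. For $\|a\|<\delta$, the function $\delta d^2(0,\cdot)+u_a$ is geodesic convex and bounded below. Applying Lemma 4.1 to $e^{2\delta d^2(0,\cdot)}g$ and letting $\delta\to0$ proves density.

For the last assertion, let $g$ be the hyperbolic metric on the unit ball, which is analytically diffeomorphic to $\mathbb R^n$. Let $w_k$ run through the monomials $2^{-|\alpha|}x^\alpha$. Then $u_a$ is holomorphic and bounded by $\|a\|$ on the open polydisc of radius $2$. Hence $u_a$ and its hyperbolic gradient and Hessian are $O(\|a\|)$, uniformly on the ball. So $g_a$ is complete and analytic, and by (4.2) its curvature is $-1+O(\|a\|)$. Lemma 4.1 applies again. $\square$

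Next we order the lines. The argument is the one used by Erdős and Hajnal [7] to bound colouring numbers of infinite graphs.

Suppose that a countable set $\Phi(\mathcal F)$ of lines is assigned to each nonempty finite set $\mathcal F$ of lines. A family $\mathcal A$ of lines is *$\Phi$-closed* if $\Phi(\mathcal F)\subseteq\mathcal A$ for all such $\mathcal F\subseteq\mathcal A$. For a well-ordering $\prec$ of a family of lines, put

$$E(L)=L\cap\bigcup_{L'\prec L}L'.$$

**Lemma 4.2.** *Let $\mathcal I$ be a family of subsets of $M$ which contains the finite sets and is closed under subsets and finite unions. Assume that $L\cap\bigcup\mathcal A\in\mathcal I$ whenever $\mathcal A$ is $\Phi$-closed and $L\notin\mathcal A$. Then all lines can be well-ordered so that $E(L)\in\mathcal I$ for every $L$.*

*Proof.* We prove that every family $\mathcal B$ of lines has such an ordering, by induction on its cardinality $\mathfrak m$. If $\mathcal B$ is countable, we list it in a sequence.

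Otherwise, write $\mathcal B=\{L_\xi:\xi<\mathfrak m\}$. For $\alpha<\mathfrak m$, let $\mathcal A_\alpha$ be the smallest $\Phi$-closed family containing $\{L_\xi:\xi<\alpha\}$. Then $\mathcal A_0=\emptyset$ and $|\mathcal A_\alpha|\le|\alpha|+\aleph_0<\mathfrak m$. For a limit ordinal $\alpha$, the family $\mathcal A_\alpha$ is the union of its predecessors. Hence the blocks $\mathcal B\cap(\mathcal A_{\alpha+1}\setminus\mathcal A_\alpha)$ partition $\mathcal B$.

Order each block by the induction hypothesis, and arrange the blocks according to $\alpha$. If $L$ lies in block $\alpha$, then $E(L)$ is covered by $L\cap\bigcup\mathcal A_\alpha$ and by the intersections of $L$ with its predecessors in the same block. Both sets belong to $\mathcal I$. $\square$

Call a set $D\subseteq M$ *thin* if it meets every line in a finite set.

**Lemma 4.3.** *Let $U\subseteq M$ be nonempty and open. Assume that the lines are well-ordered so that no set $E(L)$ has an accumulation point in $U$.*

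(a) *Every real function on a thin set $D\subseteq U$ extends to a function $h:U\to\mathbb R$ which is continuous on $L\cap U$ for every line $L$. If $U=M$ and all sets $E(L)$ are finite, then $h$ can be chosen to be a polynomial in arc length on every line.*

(b) *There is a function on a thin subset of $U$ which takes every real value on every compact subset of $U$ of positive volume.*

*Proof.* (a) We define $h$ on $L\cap U$ by transfinite recursion. When $L$ is reached, the values already prescribed on it are those on $(E(L)\cup(D\cap L))\cap U$. This set is closed and discrete in $L\cap U$, so the values extend continuously to $L\cap U$. If the set is finite, we use Lagrange interpolation. No value is ever changed, so the resulting function has the required property.

(b) Let $\mathfrak c$ be the cardinality of $\mathbb R$. Enumerate as $(C_\xi,r_\xi)$, $\xi<\mathfrak c$, all pairs consisting of a compact subset of $U$ of positive volume and a real number. By Fubini's theorem in polar coordinates, some sphere meets $C_\xi$ in an uncountable compact set, which has cardinality $\mathfrak c$. Hence fewer than $\mathfrak c$ lines cannot cover $C_\xi$.

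We may thus choose $x_\xi\in C_\xi$ recursively, distinct from all earlier points and outside all lines through two of them. No three of the chosen points are collinear, and $x_\xi\mapsto r_\xi$ is the required function. $\square$

Any extension $h$ to $U$ of the function in (b) is nowhere continuous. It is also nonmeasurable on every nonempty open subset of $U$, since neither $\{h\le0\}$ nor $\{h>0\}$ contains a compact set of positive volume.

**Theorem 4.2.** *Let $M$ be a Hadamard manifold without grids. Then every real function on a thin set extends to a function on $M$ which is a polynomial in arc length on every line. There is such a function which takes every real value on every compact set of positive volume. In particular, $M$ is not tame.*

*Proof.* For a set $\mathcal F=\{A_1,\dots,A_{10}\}$ of ten lines, let $\Phi(\mathcal F)$ consist of the other lines which meet $A_1,\dots,A_{10}$ in ten distinct points. For all other finite sets, put $\Phi(\mathcal F)=\emptyset$.

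We show that $\Phi(\mathcal F)$ is finite. Suppose that it contains distinct lines $B_1,B_2,\dots$, and let $p_{ij}$ be the common point of $A_i$ and $B_j$. After passing to a subsequence, each sequence $j\mapsto p_{ij}$ is constant or injective. At most one of them is constant, because two points determine a line. So we may assume that those with $i\le9$ are injective. Moreover, $p_{ij}\notin A_{i'}$ for $i'\ne i$, since otherwise $p_{ij}=p_{i'j}$. Hence the points $p_{ij}$, $1\le i,j\le9$, are distinct and form a grid, a contradiction.

If $\mathcal A$ is $\Phi$-closed and $L\notin\mathcal A$, then $L$ meets $\bigcup\mathcal A$ in at most nine points. By Lemma 4.2, the lines can be well-ordered so that all sets $E(L)$ are finite. Now apply Lemma 4.3 with $U=M$. $\square$

**Remark 4.1.** By Theorems 4.1 and 4.2, the results of [4, 19], and even Lebesgue's measurability theorem, fail for a generic Hadamard metric in every dimension $n\ge3$. Every doubly ruled surface contains a grid, so these metrics have no doubly ruled surfaces. This complements the absence of totally geodesic surfaces proved in [15, 16].

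## 5. CHARACTERIZATION FOR REAL ANALYTIC METRICS

In Euclidean incidence geometry, many intersections among lines force the presence of a doubly ruled surface, see [8]. We need a local version of this principle for geodesics.

**Lemma 5.1.** *Let $(M,g)$ be real analytic. Let $A_1,A_2,\dots$ be lines, different from a line $L$, which meet $L$ at distinct points $x_i\to x$. Assume that, for each $k$, the line $L$ is not isolated among the lines meeting all of $A_1,\dots,A_k$. Then every neighbourhood of $x$ contains a doubly ruled surface.*

*Proof.* Fix distinct points $p,q\in L$. For a pair $\lambda=(v,w)$ of vectors normal to $L$ at $p$ and $q$, let $\gamma_\lambda:\mathbb R\to M$ be the geodesic with $\gamma_\lambda(0)=\exp_pv$ and $\gamma_\lambda(1)=\exp_qw$. Small values of $\lambda$ parametrize the lines near $L$. Write $x_i=\gamma_0(t_i)$ and $x=\gamma_0(t_*)$.

The function $\psi_i(\lambda,t)=d^2(\gamma_\lambda(t),A_i)$ is analytic, and convex in $t$. It vanishes at $(0,t_i)$. Moreover, $\partial_t^2\psi_i(0,t_i)>0$, because distinct lines are not tangent. By the implicit function theorem, its minimizer in $t$ is an analytic function $\tau_i(\lambda)$ near $\lambda=0$. The analytic germ $\varphi_i(\lambda)=\psi_i(\lambda,\tau_i(\lambda))$ vanishes exactly when $\gamma_\lambda$ meets $A_i$.

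The ring of analytic germs is Noetherian, so for some $k$ the germs $\varphi_1,\dots,\varphi_k$ generate an ideal containing every $\varphi_i$. By assumption, $0$ is not an isolated common zero of these $k$ germs. The curve selection lemma [13] gives a nonconstant analytic curve $\lambda(s)$, $|s|<\varepsilon$, in their common zero set, with $\lambda(0)=0$. Then every $\varphi_i(\lambda(s))$ vanishes for small $s$. Put

$$\sigma(s,t)=\gamma_{\lambda(s)}(t),\qquad(s,t)\in\Sigma=(-\varepsilon,\varepsilon)\times\mathbb R.$$

Let $\Gamma_i$ be the germ at $s=0$ of the graph of $\theta_i(s)=\tau_i(\lambda(s))$. Then $\sigma(\Gamma_i)\subseteq A_i$. We shall use the following fact.

$(*)$ *An analytic function on $\Sigma$ which vanishes on infinitely many $\Gamma_i$ is identically zero.*

Indeed, otherwise it equals $s^m\zeta(s,t)$, where $\zeta$ is analytic and $\zeta(0,\cdot)\not\equiv0$. But $\zeta(0,t_i)=0$ for infinitely many $i$, and $t_i\to t_*$, which is impossible.

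By $(*)$, for all large $i$, a given nonzero analytic function has no zeros on $\Gamma_i$ with $s\ne0$ small. So $(*)$ also applies to meromorphic functions, by which we mean quotients of analytic functions on $\Sigma$. All identities on $\Gamma_i$ below are understood for large $i$ and small $s\ne0$.

The Gram determinant $\Delta$ of $\sigma_s$ and $\sigma_t$ is not identically zero. Indeed, $\sigma_s(s,0)$ is tangent to the hypersurface $\exp_p(L^\perp)$, while $\sigma_t(s,0)$ is transversal to it for small $s$. The same holds at $q$. So $\Delta\equiv0$ would give $\sigma_s(s,0)=0$ and $\sigma_s(s,1)=0$, and $\lambda$ would be constant.

Where $\Delta\ne0$, the map $\sigma$ is an immersion. In global normal coordinates, the components $N_{ss},N_{st},N_{tt}$ of its second fundamental form are meromorphic, and $N_{tt}=0$. Since $\sigma(\Gamma_i)$ lies in a line,

$$N_{ss}+2\theta_i'N_{st}=0\quad\text{on }\Gamma_i.\tag{5.1}$$

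Suppose first that $N_{st}\equiv0$. Then $N_{ss}\equiv0$ by (5.1) and $(*)$. Hence $\sigma$ is totally geodesic near every point with $\Delta\ne0$, and two pencils of geodesics make it doubly ruled there.

Otherwise, put

$$\mu=-\frac{\langle N_{ss},N_{st}\rangle}{2\|N_{st}\|^2},\qquad X=\partial_s+\mu\,\partial_t,\qquad W=d\sigma(X).$$

By (5.1), $\theta_i'=\mu$ on $\Gamma_i$, so $\Gamma_i$ is an integral curve of $X$. Therefore the Gram determinant of $W$ and $\nabla_XW$ vanishes on $\Gamma_i$. It is meromorphic, so it vanishes identically by $(*)$. Thus $\sigma$ maps the integral curves of $X$, as well as those of $\partial_t$, into lines. It is therefore doubly ruled near every point where $\Delta\ne0$ and $N_{st}\ne0$.

In both cases the points obtained are dense in $\Sigma$. Since $\sigma(0,t_*)=x$, the lemma follows. $\square$

**Theorem 5.1.** *Let $M$ be a Hadamard manifold with a real analytic metric.*

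(a) *Every real function on every thin set has a geodesic hemicontinuous extension to $M$ if and only if $M$ contains no doubly ruled surface.*

(b) *If $M$ is tame, then the union of its doubly ruled surfaces is dense. For $n=3$, the converse also holds.*

*Proof.* Let $U$ be a nonempty open set containing no doubly ruled surface. Let $\Phi(\mathcal F)$ be the set of isolated points of the set of lines meeting every member of $\mathcal F$. It is countable, because the space of lines is second countable. If $\mathcal A$ is $\Phi$-closed and $L\notin\mathcal A$, then Lemma 5.1 shows that $L\cap\bigcup\mathcal A$ has no accumulation point in $U$. By Lemma 4.2, the hypothesis of Lemma 4.3 holds for $U$.

(a) If there is no doubly ruled surface, take $U=M$. Conversely, let $S$ be such a surface. Each line meets $S$ in a closed nowhere dense subset of $S$. So we can choose recursively two disjoint countable dense subsets $D_0,D_1$ of $S$ whose union contains no three collinear points. Assign the value $i$ on $D_i$. A geodesic hemicontinuous extension would give a separately continuous function on $(0,1)^2$ with no point of continuity. This is impossible, since separately continuous functions of two real variables are of Baire class one [12].

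(b) If the union is not dense, there is a set $U$ as above. Multiply the nonmeasurable function given by Lemma 4.3 by a nonzero continuous function with compact support in $U$, and extend it by zero. The result is geodesic hemicontinuous and nonmeasurable, so $M$ is not tame. The converse for $n=3$ is Theorem 3.1(c). $\square$

**Remark 5.1.** We do not obtain a geometric characterization of tameness for $n\ge4$, or for nonanalytic metrics in dimension three. The characterization in the next section has neither restriction.

## 6. EXISTENCE RESULTS FOR EQUILIBRIUM PROBLEMS

In linear spaces, Luc [14] and László and Viorel [11] proved existence theorems whose hypotheses are imposed only on special dense subsets, which they called segment-dense and self segment-dense, respectively. Here we allow an arbitrary dense subset. Consider the following conditions on $f:M\times M\to\mathbb R$, which are taken from [1, Theorems 3.4 and 4.7]:

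(i) $f(x,x)=0$ for all $x\in M$;

(ii) $f(x,\cdot)$ is geodesic convex for all $x\in M$;

(iii) $f(\cdot,y)$ is geodesic hemicontinuous for all $y\in M$;

(iv) there are a compact set $C$ and $\tilde y\in C$ such that $f(x,\tilde y)<0$ for all $x\notin C$.

**Theorem 6.1.** *For a Hadamard manifold $M$ of dimension $n\ge2$, the following are equivalent:*

(a) *$M$ is tame;*

(b) *EP (2.1) has a solution whenever $f$ satisfies* (i)–(iv) *and is quasimonotone on some dense subset;*

(c) *EP (2.1) has a solution whenever $f$ satisfies* (i)–(iv) *and is monotone on some dense subset.*

*In particular,* (b) *and* (c) *hold on all surfaces and symmetric spaces, and fail for a dense $G_\delta$ set of metrics in $\mathcal H_n$ when $n\ge3$.*

*Proof.* (a)$\Rightarrow$(b). Let $f$ be quasimonotone on a dense set $D$. The function $\min\{f(x,y),f(y,x)\}$ is geodesic hemicontinuous in each variable and nonpositive on $D\times D$. Apply the last assertion of Lemma 3.1 first in $x$, for $y\in D$, and then in $y$. It follows that $f$ is quasimonotone on $M$.

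Let $K$ be a closed ball containing $C$ in its interior. We claim that there is $\bar x\in K$ such that

$$f(w,\bar x)\le0,\quad\text{for all }w\in K\text{ near }\bar x.\tag{6.1}$$

We use the alternative of Aussel and Hadjisavvas [3]. If $f$ is properly quasimonotone on $K$, then Lemma 2.1 gives (6.1). Otherwise, there are $x_1,\dots,x_m\in K$ and a point $\bar x$ in their convex hull with $f(x_i,\bar x)>0$ for all $i$. For $w$ near $\bar x$, we have $f(x_i,w)>0$, and hence $f(w,x_i)\le0$, for all $i$. The set $\{f(w,\cdot)\le0\}$ is geodesic convex, so (6.1) follows again.

For $y\in K$, put $w_t=\exp_{\bar x}(t\exp_{\bar x}^{-1}y)$. For small $t>0$, conditions (i), (ii) and (6.1) give

$$0\le(1-t)f(w_t,\bar x)+tf(w_t,y)\le tf(w_t,y).$$

By (iii), $f(\bar x,y)\ge0$. Taking $y=\tilde y$ shows that $\bar x\in C$, so $\bar x$ is interior to $K$. Thus $\bar x$ is a local, and hence global, minimizer of the geodesic convex function $f(\bar x,\cdot)$. So it solves EP (2.1).

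The implication (b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that $M$ is not tame. By Lemma 3.1, some geodesic hemicontinuous function $h$ lacks the Baire property, so its set of discontinuity points is not meager. This set is covered by the closed sets $\overline{\{h<\alpha\}}\cap\overline{\{h>\beta\}}$ with rational $\alpha<\beta$. Hence one of them contains an open ball $W$. Choose $o\in W$ with $h(o)>\beta$.

Let $\psi:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $\alpha$ and to $1$ above $\beta$. Let $\chi:M\to[0,1]$ be continuous and supported in $W$, with $\chi(o)=1$. Identify $M$ with $\mathbb R^n$ by normal coordinates at $o$, and define

$$b(0)=1,\qquad b(x)=\frac{|x_2-x_1^2|+\sum_{j\ge3}|x_j|}{x_1^2+\sum_{j\ge2}|x_j|}\quad\text{for }x\ne0.$$

This variant of the classical Genocchi–Peano example takes values in $[0,1]$. It is continuous away from $0$ and along every line through $0$, so it is geodesic hemicontinuous. It vanishes at $P(t)=(t,t^2,0,\dots,0)$ for all $t>0$.

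Put $\eta=b\,\chi\,(\psi\circ h)$ and $T=P\circ\eta$. The map $T$ is continuous on every line, and $T=o$ on the dense set $D=(M\setminus W)\cup\{h<\alpha\}$. A fixed point of $T$ would have the form $P(t)$ with $t=\eta(P(t))\ge0$. But $\eta(P(0))=1$, and $\eta(P(t))=0$ for $t>0$. So $T$ has no fixed point. Define

$$f(x,y)=d^2(y,Tx)-d^2(x,Tx).$$

Conditions (i)–(iii) hold, and (iv) holds with $C=\overline W$ and $\tilde y=o$. For $x,y\in D$, we have $f(x,y)=d^2(y,o)-d^2(x,o)$, so $f$ is monotone on $D$. However, $f(x,Tx)=-d^2(x,Tx)<0$ for every $x$. Hence EP (2.1) has no solution.

The final assertion follows from Theorems 3.1, 4.1 and 4.2. $\square$

**Remark 6.1.** We can now compare the continuity assumptions of [1] and [6]. Let $M$ have no grid, let $K$ be a closed ball centred at $o$, and let $h$ be the nonmeasurable function of Theorem 4.2. For $x,y\in K$, put

$$f(x,y)=c\big(d^2(o,y)-d^2(o,x)\big)-\big(2+\tanh h(x)\big)d^2(x,y).$$

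For large $c$, every function $f(x,\cdot)$ is smooth and geodesic convex on $K$. Every function $f(\cdot,y)$ is geodesic hemicontinuous, and

$$f(x,y)+f(y,x)\le-2d^2(x,y),$$

$$f(x,y)+f(y,z)\ge f(x,z)-3d^2(x,y)-3d^2(y,z).$$

Thus $f$ is strongly pseudomonotone and satisfies the Lipschitz-type condition, so it meets all the assumptions on the bifunction in [1, Theorems 3.4 and 4.7]. Yet $f(\cdot,y)$ is nonmeasurable and is not upper semicontinuous at any point $x\ne y$.

No such example exists on a tame manifold. There, multiplication by cutoff functions shows that every geodesic hemicontinuous function on $K$ is continuous at all points of a dense $G_\delta$ subset.
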